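# Sharp conditions for unweighted cluster subsampling to outperform weighting under a misspecified working correlation

Claude

*Autonomous unpublished manuscript*

**Abstract:** When longitudinal responses are costly, clusters can be selected from their covariates and then analyzed with or without inverse probability weights. Shan, Wang and Wang (2026) showed that the unweighted estimator has an asymptotic covariance matrix no larger than that of the weighted estimator if the working correlation $R$ equals the true correlation $\Pi_0$. They asked for checkable conditions when $R\ne\Pi_0$. We give such conditions in two settings. Let $\kappa$ be the ratio of the extreme eigenvalues of $\Pi_0^{-1}R$. First, for generalized linear models, with or without a high-dimensional nuisance parameter, the ordering persists whenever the model-based gain from dropping the weights is at least $\kappa+\kappa^{-1}-1$. This constant is optimal for every pair $R\ne\Pi_0$. Second, for linear models with centered Gaussian covariates, we introduce a computable index $\vartheta(R,\Pi_0)$. The ordering holds for all balanced Gaussian designs if and only if $\vartheta\ge3/4$. Balanced designs include scalar targets, and separable covariances with a criterion matched to the covariance. For separable covariances and an arbitrary linear optimality criterion, $\kappa\le4/3$ guarantees the ordering of the criterion values, and no larger constant works for all cluster sizes.

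*Key words and phrases:* Generalized estimating equations, Loewner ordering, measurement constraints, Poisson sampling, working correlation.

## 1. Introduction

Repeated measurements on a subject are correlated, and their correlation matrix is seldom known. The estimating equations of Liang and Zeger (1986) replace it by a working matrix, usually an independence, exchangeable or autoregressive one. A wrong choice preserves consistency but changes the variance. If only a few subjects can be measured, the analyst faces a second choice: whether to weight them by their inverse inclusion probabilities. This paper studies how the two choices interact.

### 1.1 Related work

For independent responses, Ma et al. (2015) compared weighted and unweighted least squares after leverage sampling. Zhang et al. (2021) derived optimal response-free probabilities for generalized linear models (GLMs). Wang et al. (2024) proved that dropping the weights improves the resulting estimator, and Shao et al. (2025) treated high-dimensional nuisance parameters through the decorrelated score of Ning and Liu (2017). Optimal subsampling for clustered data was developed by Gao et al. (2025) and, for quantile regression, by Li et al. (2026).

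The closest work is Shan, Wang and Wang (2026), henceforth SWW. They consider covariates of fixed dimension (the LD-scenario) and a low-dimensional target with a high-dimensional nuisance parameter (the HD-scenario). Their Theorems 4 and 8 show that the unweighted estimator is at least as efficient as the weighted one when $R=\Pi_0$. Their concluding section poses the case $R\ne\Pi_0$ as an open problem. We know of no subsequent solution.

Other work changes the selection rule rather than the weights. It includes bounded optimal designs (Pronzato and Wang, 2021; Yang et al., 2026) and selection under a misspecified linear model (Kong et al., 2026). Without subsampling, the cost of a wrong covariance matrix is bounded by the Kantorovich inequality (see Bloomfield and Watson, 1975), and it is known to depend on the covariate distribution (Mancl and Leroux, 1996).

### 1.2 Our contributions

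We keep the estimators and the optimal probabilities of SWW and compare their asymptotic covariance matrices.

(1) Theorem 1 replaces $R=\Pi_0$ by an inequality between two model-based matrices. It covers GLMs in both scenarios and reduces to the efficiency statements of SWW when $R=\Pi_0$. Theorem 2 shows that it is sharp for every pair $R\ne\Pi_0$, already in the linear model. In particular, $R=\Pi_0$ is necessary if the ordering is to hold for all covariate distributions.

(2) In the linear model with balanced Gaussian designs, defined in Section 3, Theorem 3 gives a necessary and sufficient condition that involves only $R$ and $\Pi_0$. For two visits the condition is $\kappa\le2+\sqrt3$.

(3) For Gaussian designs satisfying Assumption (A.2) below, balanced or not, Theorem 4 gives the sharp sufficient condition $\kappa\le4/3$. It also gives the exact condition for improving on uniform subsampling. However wrong $R$ is, unweighting inflates the criterion by at most the sharp factor $\pi$ in this class.

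### 1.3 Organization

Section 2 treats general covariates and Section 3 Gaussian covariates. Section 4 works out examples, and Section 5 discusses limitations. All proofs are in the Supplementary Material that follows the references.

## 2. Efficiency of unweighted cluster subsampling under general covariates

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, with $Y\in\mathbb R^m$ and $X=(Z,U)\in\mathbb R^{m\times p}$. The target $\theta_0\in\mathbb R^d$ is the coefficient of $Z$, and $\gamma_0$ is the coefficient of $U$. In the LD-scenario $U$ is absent and $d=p$. Each response follows a canonical GLM with unit dispersion, and
$$\operatorname{cov}(Y\mid X)=A^{1/2}\Pi_0A^{1/2},$$
where $A$ is the diagonal matrix of conditional variances. We write $\preceq$ for the Loewner ordering.

### 2.1 Weighted and unweighted covariance matrices

Fix a nonsingular $d\times d$ matrix $D$, which defines the optimality criterion $\operatorname{tr}(DVD^{\mathrm T})$. Let $W_0$ minimize $E\|R^{-1/2}A^{1/2}(Z-UW)\|_F^2$, and put
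$$Z_w=A^{1/2}(Z-UW_0),\qquad \Lambda=E(Z_w^{\mathrm T}R^{-1}Z_w),\qquad \hbar=\|\Pi_0^{1/2}R^{-1}Z_w\Lambda^{-1}D^{\mathrm T}\|_F .$$
SWW draw a Poisson sample of about $r$ clusters, with probabilities proportional to a pilot estimate of $h=\hbar/E\hbar$. Let $W_0^D$ minimize $E\{h\|R^{-1/2}A^{1/2}(Z-UW)\|_F^2\}$, and put
$$Z_{uw}=A^{1/2}(Z-UW_0^D),\qquad \Psi=E(hZ_{uw}^{\mathrm T}R^{-1}Z_{uw}).$$
Set $F_w=R^{-1}Z_w\Lambda^{-1}/h$, with $0/0=0$, and $F_{uw}=R^{-1}Z_{uw}\Psi^{-1}$. For $\bullet\in\{w,uw\}$ define
$$V_\bullet=E(hF_\bullet^{\mathrm T}\Pi_0F_\bullet),\qquad N_\bullet=E(hF_\bullet^{\mathrm T}RF_\bullet).\tag{2.1}$$

SWW prove that $\sqrt r(\hat\theta_\bullet-\theta_0)$ is asymptotically normal. Its covariance is $V_w$ for the weighted estimator (their Theorems 3 and 7) and $V_{uw}$ for the unweighted estimator (their Theorems 4 and 8). Their conditions include bounded covariates and, in the HD-scenario, sparsity and pilot-size requirements.

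The matrices $N_w$ and $N_{uw}$ are the model-based covariances, obtained by trusting $R$ while keeping the same probabilities. We write $V_{\rm unif}$ for $V_w$ with $h\equiv1$.

### 2.2 A sharp sufficient condition

The comparison needs one assumption.

(A.1) $R$ and $\Pi_0$ are positive-definite correlation matrices, the expectations in Section 2.1 are finite, and $\Lambda$ and $\Psi$ are positive-definite.

Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $\Pi_0^{-1}R$, and let $\chi=(\kappa-1)^2/\kappa$. Both matrices have unit diagonal, so $\kappa=1$ exactly when $R=\Pi_0$.

**Theorem 1.** *Under Assumption (A.1), take any $c\ne0$ and let*
$$G=\frac{c^{\mathrm T}N_wc}{c^{\mathrm T}N_{uw}c},\qquad \rho=\frac{c^{\mathrm T}V_{uw}c}{c^{\mathrm T}V_wc}.$$
*Then $G\ge1$ and*
$$(\rho G-1)^2\le\chi\rho\,(G-1).\tag{2.2}$$
*Consequently:*

*(i) if $N_w\succeq(\kappa+\kappa^{-1}-1)N_{uw}$, then $V_{uw}\preceq V_w$;*

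*(ii) in all cases, $V_{uw}\preceq\{(\kappa+1)^2/(4\kappa)\}V_w$.*

**Remark 1.** When $R=\Pi_0$, the hypothesis of (i) holds automatically. The required gain is $1+\chi$, which is of second order in $\kappa-1$. For example, $\kappa=1.25$ requires a gain of 5%. Given the probabilities, $N_w$ and $N_{uw}$ involve only the covariates, $R$ and the regression parameter. They can therefore be estimated before the main responses are measured. The constant in (ii) is the classical Kantorovich constant.

**Remark 2.** The proof uses neither the form of $h$ nor the constancy of $\Pi_0$. Theorem 1 holds for the matrices (2.1) with any positive $h$, and with any $\Pi_0(X)$ satisfying $aR\preceq\Pi_0(X)\preceq\kappa aR$ for a constant $a>0$.

**Theorem 2.** *Fix positive-definite correlation matrices $R\ne\Pi_0$, dimensions $d\le p$, a nonsingular $D$ and a number $G>1$. Let $\rho_+$ be the larger value of $\rho$ giving equality in (2.2). There is a linear model with finitely supported covariates, satisfying (A.1), for which the optimal $h$ gives*
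$$N_w=GN_{uw},\qquad V_{uw}=\rho_+V_w .$$
*Moreover, $\rho_+>1$ whenever $G<\kappa+\kappa^{-1}-1$, and $\rho_+=(\kappa+1)^2/(4\kappa)$ when $G=1+\chi/(4+\chi)$.*

Thus any misspecification, however slight, reverses the ordering for some covariates. A condition on $(R,\Pi_0)$ alone can exist only within a restricted class of covariate distributions.

## 3. Efficiency of unweighted cluster subsampling under Gaussian covariates

We now consider the following class.

(A.2) The link is the identity, so that $A=I_m$, and $Z=UW+\zeta\,\Xi Q$ for a fixed matrix $W$. The matrix $\Xi$ has independent columns $\xi_k\sim N(0,T_k)$ with $T_k\ne0$, and it is independent of $(U,\zeta)$. The scalar $\zeta>0$ has $E\zeta^3<\infty$. The matrix $Q$ is nonsingular, and $DQ^{-1}$ has orthogonal columns.

We call the design *balanced* if the $T_k$ are equal and the columns of $DQ^{-1}$ have equal lengths.

The nuisance covariates $U$ need not be Gaussian, and $\zeta$ allows heavier tails. Suppose that $Z-UW$ is matrix normal, with covariance $T$ across visits and nonsingular covariance $\Sigma$ across covariates. Then a suitable $Q$ exists for every $D$: take $Q=O^{\mathrm T}\Sigma^{1/2}$, where the orthogonal matrix $O$ diagonalizes $\Sigma^{-1/2}D^{\mathrm T}D\Sigma^{-1/2}$. Such a design is balanced when $D^{\mathrm T}D\propto\Sigma$. This covers every scalar target, and both A- and L-optimality when $\Sigma\propto I_d$.

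### 3.1 A misspecification index

Let $1=t_1\le\dots\le t_m=\kappa$ be the eigenvalues of $\Pi_0^{-1}R$ divided by the smallest one. Define
$$\vartheta=\min_{\lambda\ge0,\ \lambda\ne0}\vartheta(\lambda),\qquad 
\vartheta(\lambda)=\frac{\sum_jt_j\lambda_j^2\big/\sum_j\lambda_j^2}{\sum_jt_j\lambda_j\big/\sum_j\lambda_j}.\tag{3.1}$$
Then $1/\kappa\le\vartheta\le1$. A bound on $\vartheta$ can be checked by a one-dimensional search.

**Proposition 1.** *For $0<\tau<1$, we have $\vartheta\ge\tau$ if and only if*
$$(\tau b-1)\sum_{j:\,t_j>b}\frac{(t_j-b)^2}{t_j-\tau b}\le(b-1)^2\qquad\text{for all }b>1/\tau.\tag{3.2}$$

### 3.2 The exact threshold for balanced designs

**Theorem 3.** *Fix $R$ and $\Pi_0$. The ordering $V_{uw}\preceq V_w$ holds for every $d$ and every balanced design satisfying (A.1)–(A.2) if and only if $\vartheta\ge3/4$.*

*If $\vartheta<3/4$, there is a matrix $T$ such that the design with $\zeta=1$, $Q=D=I_d$ and $T_k=T$ has $V_{uw}=\rho_dV_w$, where $d(\rho_d-1)$ tends to a positive limit as $d\to\infty$.*

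**Remark 3.** Sufficiency holds at every finite $d$, including $d=1$. In the second statement the loss is of order $1/d$. This is also the order of the entire gain of optimal weighted subsampling over uniform subsampling in those designs.

### 3.3 General criteria

Let $e_k$ be the $k$-th coordinate vector. Define shares $\ell_k$, summing to one, by
$$\ell_k\propto\|DQ^{-1}e_k\|^2\,\frac{\operatorname{tr}(R^{-1}\Pi_0R^{-1}T_k)}{\{\operatorname{tr}(R^{-1}T_k)\}^2}.$$
Thus $\ell_k$ is the fraction of the criterion contributed by column $k$ under uniform subsampling.

**Theorem 4.** *Under Assumptions (A.1)–(A.2), the following hold.*

*(i) If $\kappa\le4/3$, or if $\vartheta\ge3/(4-2\max_k\ell_k)$, then $\operatorname{tr}(DV_{uw}D^{\mathrm T})\le\operatorname{tr}(DV_wD^{\mathrm T})$. No constant larger than $4/3$ is valid for all $m$.*

*(ii) If $\vartheta\ge1/2$, then $V_{uw}\preceq V_{\rm unif}$. If $\vartheta<1/2$, this fails for some balanced design.*

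*(iii) For all $R$ and $\Pi_0$, $\operatorname{tr}(DV_{uw}D^{\mathrm T})\le\pi\operatorname{tr}(DV_wD^{\mathrm T})$. The constant $\pi$ cannot be reduced.*

### 3.4 Asymptotic normality with unbounded covariates

The limit theorems of SWW assume bounded covariates, so we verify that (2.1) also describes the estimators under (A.2). Tildes denote estimates from a pilot sample that is independent of the $n$ clusters. Let $\tilde\hbar_i$ be $\hbar(X_i)$ evaluated at $(\tilde R,\tilde\Pi,\tilde\Lambda,\tilde W_w)$. Draw independent indicators $I_i$ with probabilities $\varpi_i=\min(1,r\tilde\hbar_i/\sum_l\tilde\hbar_l)$, and put $\hat h_i=n\varpi_i/r$. The estimator $\hat\theta_\bullet$ solves
$$\sum_iI_iJ_i^{\mathrm T}(Y_i-Z_i\theta-U_i\tilde\gamma)=0 .$$
Here $J_i=\tilde R^{-1}(Z_i-U_i\tilde W_w)/\hat h_i$ in the weighted case, and $J_i=\tilde R^{-1}(Z_i-U_i\tilde W_{uw})$ in the unweighted case.

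(A.3) As $r\to\infty$, $r/n\to0$. The matrices $R,\Pi_0,D$ and the law of $Z-UW$ are fixed. The quantities $E\|Z\|^6$, $E\|Z-UW\|^6$ and $E(\|\varepsilon\|^4\mid X)$ are bounded, where $\varepsilon=Y-E(Y\mid X)$.

(A.4) $\tilde R$, $\tilde\Pi$ and $\tilde\Lambda$ are consistent. Given the pilot, let $e_W$ be the $L^6$ norm of $\|U(\tilde W_w-W)\|+\|U(\tilde W_{uw}-W)\|$, and let $e_\gamma$ be that of $\|U(\tilde\gamma-\gamma_0)\|$. Then $e_W+e_\gamma=o_P(1)$ and $e_We_\gamma=o_P(r^{-1/2})$.

The product condition is the usual one for decorrelated scores. In the LD-scenario, $e_W=e_\gamma=0$.

**Proposition 2.** *Under (A.1)–(A.4), $\sqrt r(\hat\theta_\bullet-\theta_0)\xrightarrow{d}N(0,V_\bullet)$ for $\bullet\in\{w,uw\}$.*

## 4. Examples

Each summand in (3.2) increases with $t_j$. For given $m$ and $\kappa$, the least favourable spectrum is therefore $(1,\kappa,\dots,\kappa)$. It arises under working independence when the true correlation is exchangeable and positive.

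For this spectrum, the proof of Proposition 1 shows that it suffices to consider $\lambda=(z,1,\dots,1)$. Hence $\vartheta\ge3/4$ exactly when
$$z^3+(m-1)(4-3\kappa)z^2+(m-1)(4\kappa-3)z+(m-1)^2\kappa\ge0\quad\text{for all }z\ge0.\tag{4.1}$$

**Two visits.** For $m=2$ and $\kappa=2+\sqrt3$, the cubic equals $(z-\kappa)^2(z+1/\kappa)$. For larger $\kappa$, its value at $z=\kappa$ is $-2\kappa(\kappa^2-4\kappa+1)<0$. The condition of Theorem 3 is therefore $\kappa\le2+\sqrt3$. Under working independence, this says that the true correlation is at most $1/\sqrt3$ in absolute value.

**Three visits.** The linear simulation of SWW has $m=3$ and exchangeable correlation $0.8$.

Under their autoregressive working matrix, $R^{-1}\Pi_0$ has eigenvalues $5/9$, $1$ and $13/9$, so $\kappa=2.6$. The cubic becomes $z(z-3.8)^2+0.36z+10.4>0$. Unweighting is therefore safe for every balanced Gaussian design.

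Under working independence, $\kappa=13$. Independent standard normal covariates correspond to $\lambda\propto(13,1,1)$, for which $\vartheta(\lambda)=25/57<1/2$. By (S.6) below, the unweighted estimator is then worse than uniform subsampling for large $d$. The covariates in the simulation of SWW have independent multivariate $t$ rows and do not satisfy (A.2).

## 5. Concluding remarks

For arbitrary covariates, unweighting is guaranteed not to hurt once the model-based gain reaches $\kappa+\kappa^{-1}-1$. For balanced Gaussian designs in the linear model, the guarantee depends only on whether $\vartheta\ge3/4$.

Three limitations should be stated. First, for unbalanced Gaussian designs with $\kappa>4/3$, we have not settled the range $3/4\le\vartheta<3/(4-2\max_k\ell_k)$. Second, Section 3 is restricted to the identity link, so only Theorem 1 applies to other links. Third, if $m$ is fixed and the correlation is constant, a consistent unstructured working matrix restores $R=\Pi_0$. Our results matter when a structured matrix is retained or, as in Remark 2, when the correlation varies with the covariates.

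## Supplementary Material

### S1. Proof of Theorem 1

The normal equations for $W_0$ give $E\{Z_w^{\mathrm T}R^{-1}(Z_{uw}-Z_w)\}=0$. Also, $h=0$ only where $Z_w=0$. Therefore
$$E(hF_w^{\mathrm T}RF_{uw})=\Lambda^{-1}E(Z_w^{\mathrm T}R^{-1}Z_{uw})\Psi^{-1}=\Psi^{-1}=N_{uw}.$$

Use the inner product $\langle f,g\rangle=E(hf^{\mathrm T}g)$. Put $x=R^{1/2}F_{uw}c$ and $y=R^{1/2}F_wc$, and scale $c$ so that $\|x\|=1$. Then $\langle x,y\rangle=1$ and $\|y\|^2=G$, so $G\ge1$.

Let $S$ be the multiple of $R^{-1/2}\Pi_0R^{-1/2}$ whose spectrum lies in $[1,\kappa]$, and let $f_\pm=\sqrt\rho\,y\pm x$. By the definition of $\rho$, $\langle f_-,Sf_+\rangle=0$. Since $\|S-\frac{\kappa+1}2I\|\le\frac{\kappa-1}2$,
$$(\kappa+1)|\langle f_-,f_+\rangle|\le(\kappa-1)\|f_-\|\,\|f_+\|.$$
This step is Wielandt's inequality (Horn and Johnson, 2013, Section 7.4). Here
$$\langle f_-,f_+\rangle=\rho G-1,\qquad \|f_-\|^2\|f_+\|^2=(\rho G-1)^2+4\rho(G-1).$$
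Squaring and rearranging gives (2.2).

For (i), suppose that $G-1\ge\chi$ and $\rho>1$. Then $(\rho G-1)^2>\rho^2(G-1)^2\ge\chi\rho(G-1)$, which contradicts (2.2).

For (ii), put $z=\{\rho(G-1)\}^{1/2}$. Then (2.2) gives $\rho-1\le\sqrt\chi\,z-z^2\le\chi/4$, and $1+\chi/4=(\kappa+1)^2/(4\kappa)$. ∎

### S2. Proof of Theorem 2

Write $\rho=\rho_+$ and $z=\{\rho(G-1)\}^{1/2}$. The two roots have product $G^{-2}$, so $\rho G-1=\sqrt\chi\,z$.

Choose $x,y\in\mathbb R^2$ with $\|x\|^2=x^{\mathrm T}y=1$ and $\|y\|^2=G$. The matrix $\rho yy^{\mathrm T}-xx^{\mathrm T}$ has trace $\sqrt\chi\,z$ and determinant $-z^2$. Its eigenvalues are thus $z\sqrt\kappa$ and $-z/\sqrt\kappa$. In its eigenbasis,
$$\rho y_1^2-x_1^2=z\sqrt\kappa,\qquad \rho y_2^2-x_2^2=-z/\sqrt\kappa,\qquad \rho y_1y_2=x_1x_2 .$$
The first two equations give $y_1\ne0$, $x_2\neq0$ and
$$x_1^2+\kappa x_2^2=\rho(y_1^2+\kappa y_2^2).$$
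By the third equation, $x_1$ and $y_2$ can only vanish together, which $x^{\mathrm T}y=1$ excludes. After changing the signs of the basis vectors, all four coordinates are positive.

First let $d=p=1$. Let $o_1,o_2$ be unit eigenvectors of $R^{-1/2}\Pi_0R^{-1/2}$ with eigenvalues $\sigma_1$ and $\sigma_2=\kappa\sigma_1$. Put $c_j=x_j/(y_j\sqrt{\sigma_j})$. Let the covariate be
$$Z^{(1)}=c_jR^{1/2}o_j\quad\text{with probability}\quad ax_jy_j/c_j^2,\qquad j=1,2,$$
where $a$ is the normalizing constant. On the $j$-th atom, $h=bx_j/y_j$ for a constant $b$. Hence $\Lambda=a$, $\Psi=ab$, and
$$(N_{uw},N_w,V_{uw},V_w)=\frac1{ab}\Big(1,\ G,\ \sum_j\sigma_jx_j^2,\ \sum_j\sigma_jy_j^2\Big).$$
This proves the claim in dimension one.

For general $d$, take $Z=Z^{(1)}e_L^{\mathrm T}D$, where $L$ is independent and uniform on $\{1,\dots,d\}$. Then $h$ is unchanged, and each of the four matrices is $d(D^{\mathrm T}D)^{-1}$ times its scalar value. If $p>d$, let $U$ consist of independent random signs, independent of $Z$. Then $W_0=W_0^D=0$, and the matrices are again unchanged.

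Finally, the quadratic $(\rho G-1)^2-\chi\rho(G-1)$ equals $(G-1)(G-1-\chi)$ at $\rho=1$. So $\rho_+>1$ when $1<G<1+\chi$. When $G=1+\chi/(4+\chi)$, substitution shows that $1+\chi/4$ is a root. It is the larger root because it exceeds $1/G$. ∎

### S3. Proof of Proposition 1

Let $\Sigma_b$ denote the sum in (3.2). Suppose that $\vartheta(\lambda)<\tau$, and let $b=\sum t_j\lambda_j/\sum\lambda_j$. Then
$$\sum_j(t_j-b)\lambda_j=0,\qquad\sum_j(t_j-\tau b)\lambda_j^2<0.\tag{S.1}$$
Put $L=\sum_{t_j>b}(t_j-b)\lambda_j$. The first relation gives $L\ge\sum_{t_j<\tau b}(b-t_j)\lambda_j>0$.

By the Cauchy–Schwarz inequality, the positive terms of the second sum total at least $L^2/\Sigma_b$. The negative terms total, in absolute value, at most $L^2\max_i(\tau b-t_i)/(b-t_i)^2$. So for some $i$,
$$\frac{\Sigma_b}{b}\cdot\frac{b(\tau b-t_i)}{(b-t_i)^2}>1 .$$
The first factor is nonincreasing in $b$, and the second depends only on $b/t_i$. Hence (3.2) fails at $b/t_i$.

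Conversely, suppose that (3.2) fails at $b$. Take $\lambda_1=\Sigma_b/(b-1)$, take $\lambda_j=(t_j-b)/(t_j-\tau b)$ for $t_j>b$, and set the other coordinates to zero. Then (S.1) holds, so $\vartheta(\lambda)<\tau$. ∎

### S4. Reduction and lemmas for Gaussian designs

The symmetry $\Xi\mapsto-\Xi$ shows that $W$ solves both sets of normal equations. Thus $Z_w=Z_{uw}=\zeta\Xi Q$.

Replacing $(Q,D)$ by $(I,DQ^{-1})$ preserves $h$ and replaces each covariance matrix $V$ by $QVQ^{\mathrm T}$. We may therefore assume that $Q=I$ and that $D^{\mathrm T}D$ is diagonal.

The factor $\zeta$ multiplies $V_{uw}$, $V_w$ and $V_{\rm unif}$, respectively, by
$$\frac{E\zeta}{E\zeta^3}\ \le\ \frac{(E\zeta)^2}{(E\zeta^2)^2}\ \le\ \frac1{E\zeta^2}.$$
It is therefore enough to treat $\zeta=1$.

Let $\eta_k=\Pi_0^{1/2}R^{-1}\xi_k$ and $K=\Pi_0^{-1/2}R\Pi_0^{-1/2}$, so that $\xi_k^{\mathrm T}R^{-1}\xi_l=\eta_k^{\mathrm T}K\eta_l$. Write
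$$\eta_k\propto\sum_j\lambda_{jk}^{1/2}g_{jk}o_{jk},$$
where $\sum_j\lambda_{jk}=1$, the $g_{jk}$ are independent standard normal variables, and $(o_{jk})_j$ is an orthonormal basis. Put
$$t_{jk}=o_{jk}^{\mathrm T}Ko_{jk},\qquad \alpha_{jk}=\frac{t_{jk}\lambda_{jk}}{\sum_lt_{lk}\lambda_{lk}} .$$

The vector $(t_{jk})_j$ is the image of the spectrum of $K$ under a doubly stochastic matrix. By Birkhoff's theorem it is an average of permutations of that spectrum. The following inequality is linear in $(t_{jk})_j$, so (3.1) implies it for every $\lambda\ge0$:
$$\sum_jt_{jk}\lambda_j^2\sum_j\lambda_j\ \ge\ \vartheta\sum_jt_{jk}\lambda_j\sum_j\lambda_j^2 .\tag{S.2}$$

Write $i=(j,k)$ and $w_i=\ell_k\lambda_{jk}$, so that $\sum_iw_i=1$. Let $H=(\sum_iw_ig_i^2)^{1/2}$ and $\mu=EH$. Then $h=H/\mu$. Define
$$\delta_i=E(hg_i^2)-1,\qquad u_k=\sum_j\lambda_{jk}\delta_{jk},\qquad v_k=\sum_j\alpha_{jk}\delta_{jk},\qquad u=\sum_k\ell_ku_k=\frac{EH^3}{\mu}-1 .$$
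Gaussian integration by parts gives $\delta_i=E(w_ig_i^2/H)/\mu$. Hence $\delta_i\ge0$ and $\sum_i\delta_i=1$, and $u_k,v_k,u$ all lie in $[0,1]$.

Since $H$ is even in every $g_i$, all cross terms have mean zero. The three covariance matrices are therefore diagonal, and
$$(V_{uw})_{kk}=\frac{1+u_k}{(1+v_k)^2}(V_{\rm unif})_{kk},\qquad 
\operatorname{tr}(DV_wD^{\mathrm T})=(E\hbar)^2=\mu^2\operatorname{tr}(DV_{\rm unif}D^{\mathrm T}).\tag{S.3}$$
Consequently,
$$\frac{\operatorname{tr}(DV_{uw}D^{\mathrm T})}{\operatorname{tr}(DV_wD^{\mathrm T})}=\frac1{\mu^2}\sum_k\ell_k\frac{1+u_k}{(1+v_k)^2}.\tag{S.4}$$
In a balanced design the three matrices are multiples of the identity, and $u_k=u$.

Let
$$M(s)=Ee^{-sH^2}=\prod_i(1+2sw_i)^{-1/2},\qquad d\nu(s)=\frac{s^{-3/2}M(s)}{2\sqrt\pi\,\mu}\,ds\quad(s>0).$$
We use the identities
$$H=\frac1{2\sqrt\pi}\int_0^\infty\frac{1-e^{-sH^2}}{s^{3/2}}\,ds,\qquad H^3=\frac3{4\sqrt\pi}\int_0^\infty\frac{e^{-sH^2}-1+sH^2}{s^{5/2}}\,ds.\tag{S.5}$$
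The first one gives $\delta_i=\int 2sw_i(1+2sw_i)^{-1}\,d\nu$.

**Lemma 1.** *We have $v_k\ge\vartheta u_k$. If $\vartheta\ge3/4$, then $v_k\ge\frac34u_k+\frac1{32}u_k^2+\frac1{128}u_k^3$.*

*Proof.* Fix $k$, and put
$$a(s)=\sum_j\frac{\alpha_{jk}}{1+2sw_{jk}},\qquad b(s)=\sum_j\frac{\lambda_{jk}}{1+2sw_{jk}},\qquad x(s)=1-b(s).$$
Then $v_k=\int(1-a)\,d\nu$ and $u_k=\int x\,d\nu$.

Applying (S.2) with $\lambda_j=\lambda_{jk}/(1+2sw_{jk})$ gives $-a'/a\ge-\vartheta b'/b$. Since $a(0)=b(0)=1$, we obtain $a\le b^\vartheta$. Therefore
$$v_k\ge\int\{1-(1-x)^\vartheta\}\,d\nu\ge\vartheta u_k .$$
If $\vartheta\ge3/4$, the binomial series shows that the integrand is at least $\frac34x+\frac3{32}x^2+\frac5{128}x^3$. It remains to prove that $\int x^q\,d\nu\ge u_k^q/(2q-1)$ for $q=2,3$.

Let $F=\sum_j\lambda_{jk}w_{jk}g_{jk}^2$, so that $E(hF/H^2)=u_k$. Let $E_s$ denote expectation under the density $e^{-sH^2}/M(s)$. Under this law the $g_i$ are centered normal variables, and $E_sF=x/(2s)$. Minkowski's inequality gives
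$$E_sF^q\le(2q-1)!!\,\{x/(2s)\}^q .$$
Apply Jensen's inequality under the density $h$, and use $\Gamma(q-\frac12)=(2q-3)!!\sqrt\pi/2^{q-1}$. This yields
$$u_k^q\le\frac{E(F^qH^{1-2q})}{\mu}=\frac1{\mu\,\Gamma(q-\frac12)}\int_0^\infty s^{q-3/2}M(s)\,E_sF^q\,ds\le(2q-1)\int x^q\,d\nu .\qquad∎$$

**Lemma 2.** *Let $\phi(u)=(8+4u)/(8+8u+3u^2)$. Then $\mu^2\ge\phi(u)\ge1-u/2$.*

*Proof.* The second inequality follows by cross-multiplication. For the first, we compare $H^2$ with a gamma variable by a sign-change argument of the kind used by Karlin and Novikoff (1963).

Let $H_a^2$ be gamma distributed with shape $a$ and mean one. Its Laplace transform is $M_a(s)=(1+s/a)^{-a}$. The mean $EH_a=\Gamma(a+\frac12)/\{\sqrt a\,\Gamma(a)\}$ is continuous in $a$, with limits $0$ and $1$. Since $0<\mu<1$, we may choose $a$ with $EH_a=\mu$.

The function
$$-\frac{M}{M'}=\Big(\sum_i\frac{w_i}{1+2sw_i}\Big)^{-1}$$
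is a harmonic mean of positive affine functions, so it is concave. It agrees at $s=0$ with the affine function $-M_a/M_a'=1+s/a$. Their difference is thus first nonnegative and then nonpositive, where either interval may be empty.

It follows that $\log(M/M_a)$ starts at zero, first increases and then decreases. By (S.5), $\int(M-M_a)s^{-3/2}ds=0$. Hence there is $s_0\in(0,\infty)$ such that $M\ge M_a$ on $(0,s_0)$ and $M\le M_a$ on $(s_0,\infty)$. Using (S.5) again,
$$EH^3-EH_a^3=\frac3{4\sqrt\pi}\int_0^\infty(M-M_a)\,s^{-3/2}\Big(\frac1s-\frac1{s_0}\Big)ds\ge0 .$$
Since $EH_a^3/EH_a=1+1/(2a)$, we conclude that $u\ge1/(2a)$.

The function $1/\phi(u)=1+u/2+u^2/(8+4u)$ is increasing. So it suffices to show that $(EH_a)^2\ge\phi\{1/(2a)\}$, which is equivalent to
$$f(a):=\Big(a+\frac14+\frac1{32a+8}\Big)\frac{\Gamma(a+\frac12)^2}{\Gamma(a+1)^2}\ge1 .$$
Bounds of this Wallis type are classical (compare Watson, 1959), and we verify this one directly. With $y=4a+3$,
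$$\frac{f(a)}{f(a+1)}=\frac{(2y^2-8y+9)(y+2)(y+1)^2}{(2y^2+8y+9)(y-2)(y-1)^2}=\frac{2y^5-13y^3+29y+18}{2y^5-13y^3+29y-18}>1 .$$
By Stirling's formula, $f(a+j)\to1$ as $j\to\infty$. Hence $f(a)>1$. ∎

### S5. Proof of Theorem 3

*Sufficiency.* Let $\vartheta\ge3/4$ and let the design be balanced, so that $u_k=u$ and $v_k=v$. By Lemma 1,
$$(1+v)^2\ge1+\tfrac32u+\tfrac58u^2+\tfrac1{16}u^3 .$$
Multiplying by $8+4u$ gives
$$(8+4u)(1+v)^2\ge(1+u)(8+8u+3u^2)+\tfrac14u^4 .$$
Thus $(1+u)/(1+v)^2\le\phi(u)\le\mu^2$, by Lemma 2. The matrices are proportional, so (S.4) gives $V_{uw}\preceq V_w$.

*Necessity.* Fix $\lambda\ge0$ with $\sum_j\lambda_j=1$. Choose $T$ so that $\operatorname{cov}(\eta_k)$ has eigenvalue $\lambda_j$ along the eigenvector of $K$ that corresponds to $t_j$. With $Q=D=I_d$ we have $w_{jk}=\lambda_j/d$. Put $L=\sum_j\lambda_j^2$ and let $d\to\infty$.

Then $H\to1$ in probability and $\mu\to1$. Moreover, $H^2$ is bounded below by a fixed multiple of a $\chi_d^2/d$ variable, so $EH^{-4}$ is bounded for $d\ge5$. Hence $d\,\delta_{jk}=\lambda_jE(g_{jk}^2/H)/\mu\to\lambda_j$. This gives $du\to L$ and $dv\to\vartheta(\lambda)L$.

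Next, $\sqrt d(H-1)=\sqrt d(H^2-1)/(H+1)$ converges in distribution to $N(0,L/2)$ and has bounded fourth moments. Therefore $d(1-\mu^2)=d\operatorname{var}(H)\to L/2$.

By (S.3), $V_{uw}=\rho_dV_w=\rho_d'V_{\rm unif}$, where
$$d(\rho_d-1)\to2L\{\tfrac34-\vartheta(\lambda)\},\qquad d(\rho'_d-1)\to2L\{\tfrac12-\vartheta(\lambda)\}.\tag{S.6}$$
Taking $\lambda$ to be a minimizer in (3.1) completes the proof. ∎

### S6. Proof of Theorem 4

(i) We first show that either hypothesis implies
$$v_k\ge\frac{3u_k}{4-u_k}.\tag{S.7}$$

Suppose that $\kappa\le4/3$. We have $c\lambda_{jk}\le\alpha_{jk}\le\kappa c\lambda_{jk}$ for some $c>0$ depending on $k$. Since $0\le\delta_i\le1$, this gives $v_k\ge cu_k$ and $1-v_k\le\kappa c(1-u_k)$. Hence $u_k(1-v_k)\le\frac43v_k(1-u_k)$, which is (S.7).

For the second hypothesis, let $\delta=\delta_i$ be the largest of the $\delta$'s, so that $u\le\delta$. The Cauchy–Schwarz inequality gives $\mu^2(1+\delta)^2\le E(H^2g_i^2)=1+2w_i$. By Lemma 2,
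$$1+2w_i\ge(1-\delta/2)(1+\delta)^2=1+\tfrac32\delta-\tfrac12\delta^3\ge1+\delta .$$
Thus $u_k\le\delta\le2\max_l\ell_l$, and (S.7) follows from $v_k\ge\vartheta u_k$.

Now use (S.7) and the identity $(1-z/2)(4+2z)^2-(1+z)(4-z)^2=3z^2(1-z)$. They give
$$\frac{1+u_k}{(1+v_k)^2}\le\frac{(1+u_k)(4-u_k)^2}{(4+2u_k)^2}\le1-\frac{u_k}2 .$$
So the ratio (S.4) is at most $(1-u/2)/\mu^2\le1$.

For sharpness, fix $\kappa>4/3$. Take $R=I_m$, and let $\Pi_0$ be exchangeable with correlation $(\kappa-1)/(\kappa+m-1)$. The spectrum is then $(1,\kappa,\dots,\kappa)$. For $\lambda=(m^{3/4},1,\dots,1)$ we have $\vartheta(\lambda)\to1/\kappa<3/4$ as $m\to\infty$. Theorem 3 provides a counterexample.

(ii) If $\vartheta\ge1/2$, Lemma 1 gives $(1+v_k)^2\ge1+u_k$, and (S.3) gives the ordering. The converse is the second limit in (S.6).

(iii) Concavity of the square root gives $H\ge\sum_iw_i|g_i|$, so $\mu^2\ge2/\pi$. Since $u_k\le1$ and $v_k\ge0$, the ratio (S.4) is at most $\pi$.

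For sharpness, take $m=2$, $d=1$ and $R=I_2$, and let the true correlation $c$ increase to one. Let $T$ have eigenvalue $\sqrt{1-c}$ along $(1,1)^{\mathrm T}$ and eigenvalue $1$ along $(1,-1)^{\mathrm T}$. Then $\lambda\to(1,0)$, $\alpha\to(0,1)$ and $H\to|g_1|$ in $L^2$. Hence $u\to1$, $v\to0$ and $\mu^2\to2/\pi$, and the ratio tends to $\pi$. ∎

### S7. Proof of Proposition 2

By passing to subsequences, we may condition on the pilot and treat its estimates as deterministic sequences satisfying (A.4). Write $\mathbb P_n$ for the average over $i$. Put
$$E_i=\|U_i(\tilde W_w-W)\|+\|U_i(\tilde W_{uw}-W)\|,\qquad B_i=1+\|Z_i\|+\|Z_i-U_iW\|+E_i .$$
Then $EB_i^6=O(1)$. Also, $\tilde\hbar_i-\hbar(X_i)\to0$ in $L^6$, and $\tilde\hbar_i\ge c\|Z_i-U_i\tilde W_w\|$ for a constant $c>0$. Hence $\mathbb P_n\tilde\hbar\to E\hbar$. With probability tending to one, $\hat h_i\le CB_i$ and $\|J_i\|\le CB_i$ for all $i$.

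Let $\Omega=\Lambda$ in the weighted case and $\Omega=\Psi$ in the unweighted case. Since $r/n\to0$ and $h>0$ almost surely, $(\hat h_i,J_i)-(h,F_\bullet\Omega)(X_i)\to0$ in probability. Exchangeability, uniform integrability and the law of large numbers give
$$\mathbb P_n(\hat hJ^{\mathrm T}Z)\to\Omega,\qquad \mathbb P_n(\hat hJ^{\mathrm T}\Pi_0J)\to\Omega V_\bullet\Omega$$
in probability.

Given the covariates, $r^{-1}\sum_iI_iJ_i^{\mathrm T}Z_i$ has variance $O_P(1/r)$, so it converges to $\Omega$. The summands of $r^{-1/2}\sum_iI_iJ_i^{\mathrm T}\varepsilon_i$ are conditionally independent and centered, and their fourth moments total $O_P(1/r)$. By Lyapunov's theorem, this sum converges to $N(0,\Omega V_\bullet\Omega)$.

It remains to show that $r^{-1/2}\sum_iI_iJ_i^{\mathrm T}f_i=o_P(1)$, where $f_i=U_i(\gamma_0-\tilde\gamma)$. Given the covariates, its variance is $O_P(e_\gamma^2)$ and its mean is $\sqrt r\,\mathbb P_n(\hat hJ^{\mathrm T}f)$.

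Let primes denote evaluation at $\tilde W_w=\tilde W_{uw}=W$. Norms and truncation are Lipschitz maps, so with probability tending to one,
$$\|\hat h_iJ_i-\hat h_i'J_i'\|\le CB_i^2(E_i+\mathbb P_nE)\qquad\text{for all }i.$$
By Hölder's inequality, passing to the primed quantities changes the mean by $O_P(\sqrt r\,e_We_\gamma)=o_P(1)$.

Finally, changing the sign of a single $\Xi_i$ preserves the joint law, every $\hat h'_l$ and every $f_l$, and it reverses only $J_i'$. Averaging over these signs gives
$$\sqrt r\,\mathbb P_n(\hat h'J'^{\mathrm T}f)=O_P\big(\sqrt{r/n}\,e_\gamma\big)=o_P(1).$$
Slutsky's theorem completes the proof. ∎
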